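# Kernel Mixing with Expected Improvement Needs No Loss Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** HACK-MoG is a Bayesian optimization method that weights several Gaussian process experts online and maximizes the expected improvement (EI) of their mixture. Its known regret bound assumes that the weights concentrate on one well-specified expert and that EI stays above a stopping threshold. We remove both assumptions. Under Gaussian noise, we bound the simple regret with the query rule and weight update unchanged, when only one unknown expert need be well specified. If the roughest kernel is Matérn with smoothness $\nu>d/2$, a point computed from these queries attains the minimax rate, up to logarithms, for every smoothness $\nu_*\ge\nu$. This is polynomially faster than the earlier conditional bound. With one extra loss term and a fixed learning rate, the earlier simple-regret rate holds for any set of $M$ kernels, up to a factor $\sqrt M$. For exact evaluations we also improve the cumulative regret bound.

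## 1. Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) to decide where to evaluate an expensive function $f$. Its guarantees depend on a kernel that suits $f$, and such a kernel is rarely known beforehand.

Aravindan et al. [1] address this with HACK-MoG, which treats $M$ kernels as experts, weights them by AdaHedge [3], and queries the maximizer of the weighted EI. Their main result [1, Theorem 5.3] transfers a single-kernel bound of Nguyen et al. [2] to the mixture. It gives cumulative regret $\tilde O(\gamma^*\sqrt T)$ and simple regret $\tilde O(\gamma^*/\sqrt T)$, where $\gamma^*$ is the information gain of a well-specified expert. The weight of that expert must approach one, which is derived from a persistent loss gap. A stopping condition on EI is also required.

Both hypotheses are restrictive. A persistent gap is impossible when two kernels of sublinear information gain are well specified (Remark 4.3). Under Gaussian noise, the stopping condition keeps the simple-regret bound above the noise level (Remark 5.3).

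We compare weights and EI values on a logarithmic scale. A well-specified expert keeps a weight of roughly $e^{-\gamma^*}$ or more. With noisy data, the largest value of the mixture EI eventually falls far below this. That expert can therefore force exploration wherever it is uncertain, even if it never leads.

For a single kernel, Bull [4] and Wang et al. [6] analyze EI with exact evaluations, and Wang et al. [5] analyze noisy EI when $f$ is a GP sample. For finite sets of priors, Ziomek et al. [7] and Sandberg and Haghir Chehreghani [8] study UCB and Thompson sampling. Augustinsson and Bridges [9] allow any selection rule within UCB, but need every kernel to be well specified and pay for the largest information gain. General model selection methods pay the square of the best learner's regret coefficient [10]. None of these results covers mixture EI.

The minimax simple-regret rates themselves are known [11, 12], and are attained by methods designed for pure exploration. What is new here is that they hold for the queries of HACK-MoG.

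Our proofs borrow several ideas. Ryzhov [13] studied noisy EI on a logarithmic scale for finitely many independent arms. We also use a standard Hellinger argument (see Zhang [15]), the self-bounding argument of Koolen et al. [16], the selection rule of Goldenshluger and Lepski [17], and Bull's comparison of EI with the true improvement [4].

### Contributions

- We bound the weights and learning rate of AdaHedge under the loss of [1], with no gap (Section 4).
- We bound the noisy simple regret with no gap, burn-in or stopping condition (Theorem 5.4). A balanced loss gives $\tilde O(\gamma^*\sqrt{M/T})$ whatever the other kernels are (Theorem 5.5).
- For Matérn smoothness $\nu_*$, we improve the exponent of $1/T$ from $(\nu_*-d/2)/(2\nu_*+d)$ to the optimal $\nu_*/(2\nu_*+d)$ (Theorem 5.6).
- For exact evaluations, we reduce $\gamma^*$ to $\sqrt{M\gamma^*}$ in the cumulative bound, up to logarithms, and charge only for weight on misspecified experts (Theorem 6.1).

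The noisy results concern simple regret, and their main bounds use a different final decision from [1]. Remark 5.7 shows that the cumulative bound fails in that setting once the stopping condition is dropped.

## 2. Background

### 2.1 Gaussian Processes

Let $\mathcal X$ be compact, and let $k_1,\dots,k_M$ be fixed continuous kernels with $k_m(x,x)\le1$. We take $M\ge2$ and $T\ge3$. Round $t$ returns $y_t=f(x_t)+\epsilon_t$. Outside Section 6, the $\epsilon_t$ are independent $\mathcal N(0,\sigma_n^2)$ variables. We write $\mathbb E_t$ for expectation given $x_t$ and the past.

Expert $m$ is the zero-mean GP with kernel $k_m$ and noise variance $\sigma_n^2>0$. Given the first $t-1$ observations, its posterior for $f$ has mean $\mu_{t,m}$ and variance $\sigma_{t,m}^2$. Its predictive density for $y_t$ is $p_{t,m}=\mathcal N(\mu_{t,m}(x_t),\sigma_{t,m}^2(x_t)+\sigma_n^2)$. With $p_t^\circ=\mathcal N(f(x_t),\sigma_n^2)$, put
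$$u_{t,m}=\ln\frac{p_{t,m}(y_t)}{p_t^\circ(y_t)},\qquad H_{t,m}=1-\int\sqrt{p_{t,m}\,p^\circ_t}.$$

The information gain $\gamma^m$ is the maximum of $\frac12\ln\det(I+\sigma_n^{-2}\mathbf K)$ over $T$-point Gram matrices $\mathbf K$ of $k_m$. Let $\|\cdot\|_m$ be the norm of its reproducing kernel Hilbert space (RKHS).

**Assumption 1.** Some unknown expert $m^*$ satisfies $\|f\|_{m^*}\le B$.

We abbreviate the index $m^*$ to $*$. For $\delta\in(0,1)$, set
$$\iota=\ln(MT/\delta),\qquad \beta=\gamma^*+\iota,\qquad \Gamma=\sum_m\gamma^m .$$
Unless stated otherwise, $K$, $c$ and the constants in $\lesssim$ depend only on $B$, $\sigma_n$ and the parameter $\alpha$ of Section 3. The notation $\tilde O$ hides logarithms.

We use four standard facts.

**(F1)** $\sum_{t\le T}\sigma_{t,m}^2(x_t)\le2\gamma^m/\ln(1+\sigma_n^{-2})$ [18].

**(F2)** For every data sequence and $t\le T$, $-\sum_{s\le t}u_{s,*}\le\gamma^*+B^2/2$ [14]. Indeed, the predictive densities multiply to the marginal likelihood, whose quadratic form equals $\min_g\{\|g\|_*^2+\sigma_n^{-2}\sum_s(y_s-g(x_s))^2\}$. Take $g=f$.

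**(F3)** With probability at least $1-\delta/5$, $|f-\mu_{t,*}|\le\big(B+\sqrt{2\gamma^*+2\ln(5/\delta)}\big)\sigma_{t,*}$ on $\mathcal X$ for all $t\le T+1$ [19]. For exact evaluations, $|f-\mu_{t,m}|\le\|f\|_m\sigma_{t,m}$.

**(F4)** Every $g$ in the RKHS of $k_m$ satisfies
$$g(x)^2\le\sigma^2_{t,m}(x)\Big(\|g\|_m^2+\sigma_n^{-2}\sum_{s<t}g(x_s)^2\Big).$$
This holds because the posterior covariance is the reproducing kernel for the squared norm in parentheses.

### 2.2 Bayesian Optimization

Let $x^*$ maximize $f$. The cumulative and simple regrets are
$$R_T=\sum_{t\le T}\big(f(x^*)-f(x_t)\big),\qquad s_T=f(x^*)-\max_{t\le T}f(x_t).$$
The incumbent is $y^*_t=\max_{s\le t}y_s$, with $y_0^*=-\infty$. For a standard normal $Z$, with density $\phi$ and distribution function $\Phi$,
$$\mathrm{EI}_{t,m}(x)=\mathbb E_Z\big(\mu_{t,m}(x)+\sigma_{t,m}(x)Z-y^*_{t-1}\big)_+ .$$

Theorem 5.3 of [1] concerns the $n_T=T-T_0$ rounds after a burn-in. On these rounds it assumes that the weight of $m^*$ is at least $1-\varepsilon_t$, that EI at the query is at least $\kappa$, and that all EI values are at most $B_{\rm EI}$. It bounds the regret of these rounds, and hence $n_Ts_T$, by $\mathcal R+2B_{\rm EI}\sum_t\varepsilon_t$. Here
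$$\mathcal R=\sqrt{\frac{2n_T\gamma^*}{\ln(1+\sigma_n^{-2})}}\Big[\sqrt{3(\beta'+1+C_\kappa)}+\sqrt{\beta'}\Big],\tag{1}$$
with $\beta'=2\|f\|_*^2+300\gamma^*\ln^3(T/\delta)$ and $C_\kappa=\ln(1/(2\pi\kappa^2))$.

### 2.3 AdaHedge Algorithm

Given losses $\ell^{(t)}_m\in[0,1]$ with partial sums $L_m^{(t)}$, AdaHedge uses weights $w_m^{(t)}\propto\exp(-\eta^{(t)}L_m^{(t-1)})$. The rate is $\eta^{(t)}=\ln M/\Delta_{\rm mix}^{(t-1)}$, where the cumulative mixability gap $\Delta^{(t)}_{\rm mix}$ is nondecreasing.

Let $h_t$ and $v_t$ be the mean and variance of $\ell^{(t)}$ under $w^{(t)}$, and write $\Delta_{\rm mix}=\Delta_{\rm mix}^{(T)}$. By [3, Lemmas 3 and 5],
$$\sum_th_t\le\min_mL_m^{(T)}+2\Delta_{\rm mix},\qquad \Delta_{\rm mix}^2\le\ln M\sum_tv_t+\big(1+\tfrac23\ln M\big)\Delta_{\rm mix}.\tag{2}$$
The rate is infinite only while all past losses have coincided, and the weights are then uniform. We denote the first finite rate by $\eta_+$, and set $\eta_+=0$ if there is none. It is observable and bounds all later rates.

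## 3. Methodology

### 3.1 Kernel Mixing and Query Selection

We use HACK-MoG as defined in [1], started without initial data. The point $x_1$ is arbitrary, and for $t\ge2$ the point $x_t$ maximizes
$$\mathrm{EI}_{t,\rm MoG}=\sum_mw_m^{(t)}\mathrm{EI}_{t,m}.$$
Let $I_t=\mathbf 1\{y_t\ge y^*_{t-1}\}$, let $\pi_{t,m}$ be the probability of this event under $p_{t,m}$, and let $U_t=\max_mu_{t,m}$. The loss combines the Brier score with the clipped negative log-likelihood:
$$\ell_m^{(t)}=\alpha(I_t-\pi_{t,m})^2+(1-\alpha)\min\{1,(U_t-u_{t,m})/C\}.\tag{3}$$
In Sections 4 and 5 we take $\alpha\in[0,1)$ and $C\ge\ln(MT^2/4)$. The values $\alpha=1/2$, $C=10$, $M=6$, $T=100$ used in [1] satisfy this.

### 3.2 A Balanced Variant

The framework of [1] allows other losses and a fixed learning rate. Define each expert's share of the acquisition value by
$$\rho_{t,m}=w_m^{(t)}\mathrm{EI}_{t,m}(x_t)/\mathrm{EI}_{t,\rm MoG}(x_t),$$
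with $\rho_{t,m}=0$ if $t=1$ or the denominator vanishes. *Balanced HACK-MoG* uses the same query rule, the loss $(\ell_m^{(t)}+\rho_{t,m})/2$, and the rate $\eta=1$. The symbol $L_m^{(t)}$ always refers to sums of (3).

### 3.3 Final Decision

After round $T$, we query one maximizer of each posterior mean $\mu_{T+1,m}$ and measure $s_{T+M}$. On the event of (F3),
$$s_{T+M}\lesssim\sqrt\beta\,\sup_x\sigma_{T+1,*}(x).\tag{4}$$
Section 5.3 instead returns a single point, with no extra queries.

## 4. Theoretical Analysis

The next two lemmas take the place of weight concentration. Their proofs are in Appendix A.

**Lemma 4.1.** *For any non-anticipating query rule, with probability at least $1-\delta/5$, we have $\sum_{t\le T}H_{t,*}\lesssim\beta$ and, for all $m$ and $t\le T$,*
$$L_m^{(t)}-L_*^{(t)}\ge\frac{2(1-\alpha)}C\sum_{s\le t}H_{s,m}-K\beta.\tag{5}$$

Thus $m^*$ never trails by more than $K\beta$, and an expert that predicts badly falls behind it.

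**Lemma 4.2.** *For HACK-MoG, on the event of Lemma 4.1 and outside a further event of probability $\delta/5$, all $t\le T$ satisfy*
$$w_*^{(t)}\ge e^{-K(1+\eta_+)\beta},\qquad\eta^{(t)}\gtrsim\beta^{-1/2}.$$

**Remark 4.3.** The loss-gap condition of [1] is $\mathbb E_t[\ell_m^{(t)}-\ell_*^{(t)}]\ge\Delta>0$ for all $t$ and $m\ne m^*$. By Azuma's inequality it gives, with probability at least $1-\delta/5$,
$$L_m^{(t)}-L_*^{(t)}\ge\Delta t-K\sqrt{T\iota}\qquad(m\ne m^*,\ t\le T).\tag{6}$$
If a second expert has $\|f\|_m\le B$, Lemma 4.1 applied to that expert gives $L_m^{(T)}-L_*^{(T)}\lesssim\gamma^m+\iota$. No fixed gap can then persist if $\gamma^m=o(T)$. For the kernel set of [1], this happens whenever $m^*$ is the squared exponential or Matérn-5/2 kernel, since Matérn-3/2 is then also well specified.

**Remark 4.4.** For a fixed problem, $\eta_+=O_P(C)$ as $C\to\infty$, so $\eta_+$ is logarithmic when $C\asymp\ln T$. To see this, consider the first round in which two predictive densities differ. The run up to that round does not depend on $C$, and clipping in that round has vanishing probability.

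Without clipping, the two losses differ by a two-valued Brier term plus $(1-\alpha)/C$ times a nonconstant polynomial in $y_t$. That polynomial has no atoms, so the reciprocal of the loss difference is $O_P(C)$. The mixability gap of the round is at least the absolute difference divided by $M$.

## 5. Bayesian Optimization with Noisy Evaluations

### 5.1 Acquisition Function

Call round $t$ *slack* if $y_{t-1}^*\ge f(x_t)+2\sigma_n$.

**Lemma 5.1.** *With probability at least $1-\delta/5$, $\max_{t\le T}|y_t|\lesssim\sqrt\iota$, and all but $K\iota$ rounds are slack.*

*Proof.* The first claim follows from $|f|\le B$ and a Gaussian union bound.

Let $N_0$ count the non-slack rounds $t\ge2$, and let $N_1$ count those among them with $\epsilon_t\ge3\sigma_n$. Each of the latter raises the incumbent by at least $\sigma_n$, so $N_1\lesssim\sqrt\iota$. A Bernoulli variable $Y$ with mean $p=\Phi(-3)$ has $\mathbb Ee^{-Y}\le e^{-p/2}$. Iterated conditioning gives $\mathbb E\exp(pN_0/2-N_1)\le1$, and Markov's inequality gives $N_0\lesssim N_1+\iota$. ∎

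Call expert $m$ *$\lambda$-sharp* at round $t$ if
$$|\mu_{t,m}(x_t)-f(x_t)|\le\sigma_n\quad\text{and}\quad\sigma^2_{t,m}(x_t)\le\sigma_n^2/(2\lambda).$$

**Lemma 5.2.** *On the events of (F3) and Lemma 5.1, the following hold for $2\le t\le T$.*

*(a) $\mathrm{EI}_{t,m}(x)\le e^{K\iota}$ for all $m$ and $x$.*

*(b) If round $t$ is slack and $m$ is $\lambda$-sharp, then $\mathrm{EI}_{t,m}(x_t)\le e^{-\lambda}$.*

*(c) $\ln\mathrm{EI}_{t,*}(x)\ge-K\big(\iota/\sigma_{t,*}^2(x)+\beta\big)$ whenever $\sigma_{t,*}(x)>0$.*

*(d) For a set $S$ of rounds, put $H_m(S)=\sum_{t\in S}H_{t,m}$. The number of rounds in $S$ at which $m$ is not $\lambda$-sharp is at most $K\big(H_m(S)+\min\{\lambda\gamma^m,\lambda^2H_m(S)\}\big)$.*

*Proof.* (a) Comparison with $g=0$ in the ridge problem of (F2) gives $|\mu_{t,m}(x)|\le\|\mu_{t,m}\|_m\le\|y\|_2/\sigma_n\lesssim\sqrt{T\iota}$. Also $\sigma_{t,m}\le1$ and $|y^*_{t-1}|\lesssim\sqrt\iota$.

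(b) Write $\mathrm{EI}=\sigma\,\mathbb E(Z-z)_+$ with $z=(y^*_{t-1}-\mu)/\sigma$; the case $\sigma=0$ is trivial. Here $z\ge\sqrt{2\lambda}$, and $\mathbb E(Z-z)_+\le\phi(z)$ for $z\ge0$.

(c) By (F3), $z_+\lesssim\sqrt\iota/\sigma+\sqrt\beta$. Restricting $Z$ to $[z_++1,z_++2]$ gives $\mathrm{EI}\ge\sigma\phi(z_++2)$. Finally, $\ln\sigma\ge-\sigma^{-2}$.

(d) With $a=\sigma_n$ and $b^2=\sigma_n^2+\sigma^2_{t,m}(x_t)$,
$$1-H_{t,m}=\sqrt{1-\frac{(a-b)^2}{a^2+b^2}}\;\exp\Big(-\frac{(\mu_{t,m}(x_t)-f(x_t))^2}{4(a^2+b^2)}\Big).$$
So $H_{t,m}\gtrsim1$ when the mean condition fails, and always $H_{t,m}\gtrsim\sigma_{t,m}^4(x_t)$. Count the failures of the variance condition either by this inequality or by (F1). ∎

**Remark 5.3.** Suppose $\mathrm{EI}_{t,*}(x_t)\ge\kappa$ after the burn-in, with $\kappa\le\phi(0)$. On the confidence event of [1], the inequality used in (b) gives
$$y^*_{t-1}-f(x_t)\le(\sqrt{\beta'}+\sqrt{C_\kappa})\,\sigma_{t,*}(x_t).$$
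Sum over slack rounds and apply Cauchy–Schwarz with (F1). On the event of Lemma 5.1 this yields $\mathcal R\ge2\sigma_n(n_T-K\iota)$. Thus, while the stopping condition holds, the bound $\mathcal R/n_T$ is at least $\sigma_n$ once $n_T\ge2K\iota$.

### 5.2 Theoretical Analysis

**Theorem 5.4.** *Run HACK-MoG under Assumption 1, and let $\Lambda$ be either of*
$$\Lambda_1=\frac{T}{\Gamma+MC\sqrt\beta},\qquad\Lambda_2=\Big(\frac T{MC\sqrt\beta}\Big)^{1/3}.$$
*With probability at least $1-\delta$,*
$$s_{T+M}\lesssim\sqrt{(\iota+\eta_+)\,\beta/\Lambda},\tag{7}$$
*and $\sup_x\sigma^2_{T+1,*}(x)\lesssim\iota/\Lambda$ whenever $\Lambda\ge K(1+\eta_+)\beta$.*

*If a loss gap $\Delta$ does hold and $T\ge K\iota/\Delta^2$, the same is true for $\Lambda_3=T/(\gamma^*+\sqrt\beta/\Delta)$.*

*Proof.* Work on the events of (F3) and Lemmas 4.1, 4.2 and 5.1, together with (6) in the third case. Put $\lambda=c\Lambda$ for a small constant $c$. We may assume $\lambda\ge K_0(1+\eta_+)\beta$ for a large constant $K_0\ge1$, since otherwise (7) follows from $s_{T+M}\le2B$.

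Call $m$ *active* at round $t$ if $w_m^{(t)}\ge e^{-\lambda}$, and let $S_m$ be the set of these rounds. If $t\in S_m$, then $w_m^{(t)}/w_*^{(t)}\ge e^{-\lambda}$, so Lemma 4.2 gives
$$L_m^{(t-1)}-L_*^{(t-1)}\lesssim\lambda\sqrt\beta .$$
Applying (5) just before the last round of $S_m$, and using $\lambda\ge\beta$, gives $H_m(S_m)\lesssim C\lambda\sqrt\beta$.

Call a round in $(T/2,T]$ *bad* if it is not slack or if some active expert is not $\lambda$-sharp. By Lemmas 5.1 and 5.2(d), the number of bad rounds is at most a constant times
$$\iota+MC\lambda\sqrt\beta+\min\{\lambda\Gamma,\ MC\lambda^3\sqrt\beta\}.$$
For $\Lambda_1$ and $\Lambda_2$, this is at most $KcT$.

For $\Lambda_3$, inequality (6) gives $L_m^{(t-1)}-L_*^{(t-1)}\ge\Delta T/8$ for $t>T/2$ and $m\ne m^*$. Since $\lambda\sqrt\beta\le c\Delta T$, only $m^*$ can be active on those rounds when $c$ is small. The number of bad rounds is then at most $K(\beta+\lambda\gamma^*)\lesssim cT$.

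In each case, for small $c$, some round $t\in(T/2,T]$ is not bad. Apply Lemma 5.2(b) to its active experts and Lemma 5.2(a) to the others. Since $x_t$ maximizes the mixture, every $x$ satisfies
$$w_*^{(t)}\mathrm{EI}_{t,*}(x)\le\mathrm{EI}_{t,\rm MoG}(x_t)\le e^{-\lambda}(1+Me^{K\iota}).$$
Taking logarithms and using Lemmas 4.2 and 5.2(c), we obtain
$$\lambda\lesssim\iota/\sigma^2_{t,*}(x)+(1+\eta_+)\beta .$$
For large $K_0$ the last term can be absorbed on the left, so $\sigma_{t,*}^2(x)\lesssim\iota/\lambda$. Posterior variances do not increase with $t$, and (4) completes the proof. ∎

Suppose $C$ and $\eta_+$ are logarithmic. With $\Lambda_1$ we obtain the earlier rate $\tilde O(\gamma^*/\sqrt T)$ without a gap, for fixed $M$, whenever $\Gamma=\tilde O(\gamma^*)$. With $\Lambda_2$ we obtain a bound that does not depend on the other kernels. With $\Lambda_3$ we recover the earlier rate under the earlier gap hypothesis, without the stopping condition.

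The balanced loss gives the rate of the well-specified expert for every kernel set.

**Theorem 5.5.** *Run balanced HACK-MoG under Assumption 1. With probability at least $1-\delta$,*
$$s_{T+M}\lesssim\sqrt{\frac{M\iota\,(\gamma^*+1)(\gamma^*+\iota)}T},$$
*and $\sup_x\sigma^2_{T+1,*}(x)\lesssim M\iota(\gamma^*+1)/T$ whenever $T\ge KM(\gamma^*+1)\beta$.*

*Proof.* Work on the events of (F3) and Lemmas 4.1 and 5.1. Put $\lambda=cT/(M(\gamma^*+1))$. We may assume $\lambda\ge\beta$, since otherwise the regret bound is trivial.

Suppose that $\sigma^2_{T+1,*}(x)>\iota/\lambda$ for some $x$. Lemma 5.2(c) then gives $\mathrm{EI}_{t,\rm MoG}(x_t)\ge w_*^{(t)}e^{-K_1\lambda}$ for all $2\le t\le T$. Therefore
$$\rho_{t,m}\le\frac{w_m^{(t)}}{w_*^{(t)}}\,e^{K_1\lambda}\,\mathrm{EI}_{t,m}(x_t).\tag{8}$$
Write $P_m^{(t)}=\sum_{s\le t}\rho_{s,m}$. All but $K(\beta+\lambda\gamma^*)$ rounds are slack with $m^*$ being $(K_1+1)\lambda$-sharp. On those rounds, (8) gives $\rho_{t,*}\le e^{-\lambda}\le1/T$. Hence $P_*^{(T)}\lesssim\lambda(\gamma^*+1)$.

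For any $m$, inequalities (5) and (8) and Lemma 5.2(a) give
$$\rho_{t,m}\le\exp\big(K\lambda+\tfrac12P_*^{(T)}-\tfrac12P_m^{(t-1)}\big).$$
So $\rho_{t,m}\le1/T$ once $P_m^{(t-1)}$ exceeds $P_*^{(T)}$ by a large multiple of $\lambda$. As each increment is at most one, $P_m^{(T)}\lesssim\lambda(\gamma^*+1)$ for every $m$.

The shares sum to one in each round $t\ge2$. Thus $T-1\lesssim M\lambda(\gamma^*+1)=cT$, which is false for small $c$. We conclude that $\sup_x\sigma^2_{T+1,*}(x)\le\iota/\lambda$, and (4) applies. ∎

### 5.3 Unknown Smoothness

Let $\mathcal X=[0,1]^d$, and let $k_1$ be a Matérn kernel with smoothness $\nu>d/2$. Its RKHS is the Sobolev space of order $\nu+d/2$, and $\gamma^1=\tilde O(T^p)$ with $p=d/(2\nu+d)<1/2$ [20]. In this subsection $C\asymp\ln T$, and constants may also depend on $d$, the kernels and the smoothness class of $f$.

**Theorem 5.6.** *Suppose $\|f\|_1\le B$, and consider either of two cases.*

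*(i) HACK-MoG is run, and $\gamma^m=\tilde O(T^p)$ for all $m$.*

*(ii) Balanced HACK-MoG is run, and $k_2,\dots,k_M$ are arbitrary.*

*Fix $0<\zeta<1-2p$. A point $\hat x$ can be computed from the $T$ observations, without knowing $B$ or the smoothness of $f$, with the following property. For large $T$, outside an event of probability $2/T$, and in case (i) provided $\eta_+\le T^\zeta$,*
$$f(x^*)-f(\hat x)=\tilde O\big(T^{-\nu_*/(2\nu_*+d)}\big)$$
*if $f$ lies in a Matérn RKHS of smoothness $\nu_*\ge\nu$. If $f$ is real-analytic on $\mathcal X$, the rate is $\tilde O(T^{-1/2})$. With no final decision at all, $s_T=\tilde O(T^{-\min\{\nu,1\}/(2\nu+d)})$.*

*Proof.* Apply Theorem 5.4 with $\Lambda_1$, or Theorem 5.5, taking $m^*=1$ and $\delta=1/T$. Their variance conditions hold for large $T$ because $\zeta+p<1-p$. Hence
$$\sup_x\sigma^2_{T+1,1}(x)=\tilde O\big(T^{-2\nu/(2\nu+d)}\big).$$
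Choose a dyadic $h\asymp T^{-1/(2\nu+d)}\ln^aT$, with $a$ so large that this supremum is $o(h^{2\nu})$. The exponent $a$ depends only on the kernels and $d$.

Partition $\mathcal X$ into cells of side $h$. In any cell, take a rescaled smooth bump $g$ supported in its interior, with $0\le g\le1$ and value one at the center. Sobolev scaling gives $\|g\|_1^2\lesssim h^{-2\nu}$. By (F4) at the center,
$$1\le o(h^{2\nu})\big(h^{-2\nu}+\#\{t\le T:x_t\in\text{cell}\}\big).$$
Therefore, for large $T$,
$$\text{every cell contains at least }n=\lceil h^{-2\nu}\rceil\text{ queries}.\tag{9}$$
In particular, some query lies within $\sqrt d\,h$ of $x^*$, and Sobolev embedding gives the bound on $s_T$.

Keeping the first $n$ queries in each cell leaves $N=nh^{-d}\ge T/\mathrm{polylog}(T)$ observations. Appendix A.3 builds from them an estimate $\hat f$ whose uniform error has the stated rates, outside an event of probability $1/T$. Take any $\hat x$ with $\hat f(\hat x)\ge\sup\hat f-1/T$. ∎

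By Remark 4.4, the condition on $\eta_+$ holds with probability tending to one. The rates match the lower bounds of [12] up to logarithms, and the analytic case includes the squared exponential RKHS. The restriction $\nu>d/2$ is also needed for (1) to be sublinear for $k_1$.

Case (i) holds whenever the RKHS of $k_1$ contains the others, since then $\gamma^m\lesssim\gamma^1$. It covers the six kernels of [1] for $d\le2$. For a Matérn-5/2 objective with $d=2$, the rate improves from a conditional $T^{-3/14}$ to $T^{-5/14}$.

**Remark 5.7.** If $f$ is not constant, (9) implies $R_T\ge T/\mathrm{polylog}(T)$. So the cumulative bound of [1] cannot hold in this setting without its stopping condition.

## 6. Bayesian Optimization with Exact Evaluations

Now let $y_t=f(x_t)$, while the experts keep $\sigma_n^2>0$ as a nugget. We run HACK-MoG with the likelihood loss ($\alpha=0$) and any $C>0$. No final step is added.

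Let $\mathcal W$ be the set of experts with $k_m(x,x)\equiv1$ and $\|f\|_m\le B$. Assume it is nonempty, and let $m^*$ be its member with the smallest information gain. Put
$$\omega_t=\sum_{m\notin\mathcal W}w_m^{(t)},\qquad G=\gamma^*+\ln M,\qquad\iota_0=\ln(MT).$$
As in [1], assume $\mathrm{EI}_{t,m}\le B_{\rm EI}$ for $t\ge2$. This is automatic for $m\in\mathcal W$. Constants here depend on $B,\sigma_n,C,B_{\rm EI}$, and are exponential in $B^2$.

**Theorem 6.1.** *For every $T\ge3$,*
$$R_T\lesssim\sqrt T\,\min\Big\{G,\ \sqrt{M\iota_0(\gamma^*+\iota_0^2)}\Big\}+\sum_{t\le T}\omega_t,\qquad s_T\lesssim\sqrt{\frac GT}+\frac1T\sum_{t\le T}\omega_t .$$

*Proof.* Put $q_{t,m}=\sigma_{t,m}^2(x_t)+(\mu_{t,m}(x_t)-y_t)^2$ and $\bar q_t=\sum_mw_m^{(t)}\min\{1,q_{t,m}\}$. Without noise,
$$-u_{t,m}=\tfrac12\ln\Big(1+\frac{\sigma^2_{t,m}(x_t)}{\sigma_n^2}\Big)+\frac{(\mu_{t,m}(x_t)-y_t)^2}{2(\sigma_n^2+\sigma^2_{t,m}(x_t))}\asymp q_{t,m}.$$
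Thus $u_{t,*}\le U_t\le0$, and (3) gives
$$\ell_*^{(t)}\lesssim q_{t,*},\qquad\min\{1,q_{t,m}\}\lesssim\ell_m^{(t)}+q_{t,*}.\tag{10}$$
By (F2), $\sum_tq_{t,*}\lesssim G$. Since $v_t\le h_t$, (2) gives $\Delta_{\rm mix}^2\lesssim(G+\Delta_{\rm mix})\ln M$. Hence $\Delta_{\rm mix}\lesssim\sqrt{G\ln M}$, and
$$\sum_t\bar q_t\lesssim G,\qquad\eta^{(t)}\gtrsim G^{-1/2}.\tag{11}$$

Call round $t\ge2$ *good* if $\omega_t\le1/2$. There are at most $1+2\sum_t\omega_t$ other rounds, each with regret at most $2B$. On a good round, split the regret into
$$a_t=f(x^*)-y^*_{t-1}\ge0\quad\text{and}\quad g_t=y^*_{t-1}-y_t .$$

*The terms $a_t$.* Let $m\in\mathcal W$. Taking $g=k_m(\cdot,x^*)$ in (F4) gives $\sigma_{t,m}(x^*)\gtrsim T^{-1/2}$. By (F3), restricting to $Z\ge B+1$ gives $\mathrm{EI}_{t,m}(x^*)\ge\Phi(-B-1)(a_t+\sigma_{t,m}(x^*))$. So on good rounds
$$\mathrm{EI}_{t,\rm MoG}(x_t)\gtrsim a_t+T^{-1/2}.\tag{12}$$
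Conversely, $\mathrm{EI}_{t,m}(x_t)\le y_t^*-y^*_{t-1}+\min\{B_{\rm EI},\sqrt{q_{t,m}}\}$ for every $m$. Jensen's inequality then gives $a_t\lesssim y_t^*-y^*_{t-1}+\sqrt{\bar q_t}$. By telescoping and (11), $\sum_{\rm good}a_t\lesssim\sqrt{TG}$. Since $s_T\le a_t$ and $s_T\le2B$, the simple-regret bound follows.

*The terms $g_t$.* It suffices to treat good rounds with $0<g_t\le2B$. The inequality $g(z-g)_+\le z^2/4$ gives $g_t\mathrm{EI}_{t,m}(x_t)\lesssim\min\{1,q_{t,m}\}$. Averaging over $m$ and using (12) gives $g_t\lesssim\sqrt T\,\bar q_t$. Hence $\sum g_t\lesssim G\sqrt T$.

For the second bound, (12) lets us assign each such round to an expert with $w_m^{(t)}\mathrm{EI}_{t,m}(x_t)\gtrsim1/(M\sqrt T)$. Each factor is then at least $c/(M\sqrt T)$.

The bound on the EI factor, with $\mathbb E(Z-z)_+\le\phi(z)$ for $z\ge0$, gives $y^*_{t-1}-\mu_{t,m}(x_t)\lesssim\sqrt{\iota_0}\,\sigma_{t,m}(x_t)$. Therefore $g_t^2\lesssim\iota_0\min\{1,q_{t,m}\}$. The bound on the weight, with (11), gives
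$$L_m^{(t-1)}\lesssim G+\iota_0\sqrt G\lesssim\gamma^*+\iota_0^2 .$$
Apply this at the last round assigned to $m$ and use (10). The rounds assigned to $m$ contribute at most $K\iota_0(\gamma^*+\iota_0^2)$ to $\sum g_t^2$. Summing over $m$ and applying Cauchy–Schwarz completes the proof. ∎

Under the concentration hypothesis of [1], $\omega_t\le\varepsilon_t$ after the burn-in. If every expert belongs to $\mathcal W$, then $\omega_t=0$, and the bound depends on the smallest information gain with no hypothesis on the weights.

## 7. Conclusion

HACK-MoG admits regret guarantees without a loss gap or a stopping condition. With noise, an exponentially small weight suffices for a well-specified expert to secure the exploration it needs. With exact evaluations, AdaHedge's own regret bound controls the uncertainty of the mixture. We have not shown that Theorem 5.4 is optimal. Extending Theorem 5.6 to $\nu\le d/2$ and allowing refitted hyperparameters also remain open.

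## Appendix A. Proofs

We use Ville's inequality in the following form. If an adapted sequence has $\mathbb E_te^{X_t}\le1$, then with probability at least $1-\delta'$ all its partial sums are at most $\ln(1/\delta')$.

### A.1 Proof of Lemma 4.1

Let $\pi_t^\circ=\mathbb E_tI_t$ and $D_{t,m}=\pi_{t,m}-\pi_t^\circ$. Define
$$b_{t,m}=(I_t-\pi_{t,m})^2-(I_t-\pi_t^\circ)^2=D_{t,m}^2-2D_{t,m}(I_t-\pi^\circ_t),$$
$$\bar u_{t,m}=\max\{u_{t,m},U_t-C\},\qquad\xi_{t,m}=\alpha b_{t,m}-\frac{1-\alpha}C\,\bar u_{t,m}.$$
The clipped term in (3) equals $(U_t-\bar u_{t,m})/C$. So $\ell_m^{(t)}-\xi_{t,m}$ does not depend on $m$.

Hoeffding's lemma gives
$$\mathbb E_te^{\theta b_{t,m}}\le\exp\big((\theta+\theta^2/2)D_{t,m}^2\big)\qquad(\theta\in\mathbb R).\tag{13}$$
Since $\mathbb E_te^{u_{t,m}}=1$, we have $\mathbb E_te^{U_t/2}\le\sqrt M$. Therefore
$$\mathbb E_te^{\bar u_{t,m}/2}\le1-H_{t,m}+\sqrt{Me^{-C}}\le e^{-H_{t,m}+2/T}.\tag{14}$$
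Apply Ville's inequality to (14), and to (13) with $\theta=\pm1$. With probability at least $1-\delta/5$, for all $m$ and $t\le T$,
$$\sum_{s\le t}(\bar u_{s,m}+2H_{s,m})\le K\iota,\qquad -K\iota\le\sum_{s\le t}b_{s,m}\le\tfrac32\sum_{s\le t}D_{s,m}^2+K\iota .$$

The first inequality, with $\bar u_{s,*}\ge u_{s,*}$ and (F2), gives $\sum_sH_{s,*}\lesssim\beta$. Total variation distance is at most $\sqrt{2H}$, so $D_{s,*}^2\le2H_{s,*}$. Using $C\ge1$ and (F2) again, we obtain
$$\sum_{s\le t}\xi_{s,*}\le K\beta,\qquad\sum_{s\le t}\xi_{s,m}\ge\frac{2(1-\alpha)}C\sum_{s\le t}H_{s,m}-K\iota.\tag{15}$$
Subtracting gives (5). ∎

### A.2 Proof of Lemma 4.2

By (5), $w_m^{(t)}/w_*^{(t)}\le e^{K\eta_+\beta}$ for every $m$. Summing over $m$ and using $\ln M\le\beta$ proves the first claim.

Let $\bar\xi_t=\sum_mw_m^{(t)}\xi_{t,m}$. Under $w^{(t)}$, the values $\xi_{t,m}$ have range at most one and variance $v_t$. Since $e^z\ge1+z+z^2/3$ for $z\ge-1$,
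$$\sum_mw_m^{(t)}e^{-\xi_{t,m}/2}\ge e^{-\bar\xi_t/2}(1+v_t/12)\ge e^{-\bar\xi_t/2+v_t/24}.$$
By convexity, (13), (14) and Jensen's inequality,
$$\mathbb E_te^{-\xi_{t,m}/2}\le\alpha\,\mathbb E_te^{-b_{t,m}/2}+(1-\alpha)\big(\mathbb E_te^{\bar u_{t,m}/2}\big)^{1/C}\le e^{2/T}.$$
The weights are predictable, so Ville's inequality gives $\sum_tv_t\le12\sum_t\bar\xi_t+K\iota$ with probability at least $1-\delta/5$. By (2) and (15),
$$\sum_t\bar\xi_t=\sum_th_t-L_*^{(T)}+\sum_t\xi_{t,*}\le2\Delta_{\rm mix}+K\beta .$$
The second part of (2) now gives $\Delta_{\rm mix}^2\lesssim(\Delta_{\rm mix}+\beta)\ln M$. Hence $\Delta_{\rm mix}\lesssim\sqrt{\beta\ln M}$, and $\eta^{(t)}\ge\ln M/\Delta_{\rm mix}\gtrsim\beta^{-1/2}$. ∎

### A.3 The Estimator in Theorem 5.6

Put $J=\lceil\ln T\rceil$, and consider dyadic $r$ with $8d(J+1)^{2d+2}h\le r\le1$. On each dyadic cube $Q$ of side $r$, fit the retained observations by least squares, using polynomials of degree at most $J$ in each coordinate. Call the result $\hat f_r$.

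Let $A(r)$ be the largest error, over these cubes, of best uniform approximation to $f$ by such polynomials. It is nondecreasing in $r$.

*Design.* Give $Q$ the uniform probability measure. Expansion in Legendre polynomials gives $\|P\|_\infty\le(J+1)^d\|P\|_2$. Markov's polynomial inequality gives $\|\partial_iP\|_\infty\le2J^2\|P\|_\infty/r$. So the oscillation of $P^2$ on a cell is at most
$$4d(J+1)^{2d+2}(h/r)\|P\|_2^2\le\tfrac12\|P\|_2^2 .$$
Under (9), every cell has exactly $n$ retained points. The empirical Gram matrix of an orthonormal polynomial basis $(\psi_j)$ therefore has all eigenvalues at least $1/2$.

*Noise.* Whether $x_t$ is retained is decided before $\epsilon_t$ is drawn, and at most $Nr^d$ retained points lie in $Q$. So each sum $\sum\psi_j(x_t)\epsilon_t$ over these points is a martingale with sub-Gaussian variance proxy $\sigma_n^2(J+1)^{2d}Nr^d$. By a union bound over $r$, $Q$ and $j$, with probability at least $1-1/T$ all these sums are at most $K(J+1)^d\sqrt{Nr^d\ln T}$ in absolute value.

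Least squares is a projection in the empirical norm, and there are $(J+1)^d$ basis functions. Hence, for large $T$ and all $r$,
$$\|\hat f_r-f\|_\infty\le a(r)+e(r),\qquad a(r)=3(J+1)^dA(r),\qquad e(r)=\frac{(\ln T)^{3d+1}}{\sqrt{Nr^d}}.$$

*Selection.* Let $\hat f=\hat f_{\hat r}$, where $\hat r$ minimizes the observable quantity
$$\Psi(r)=e(r)+\max_{r'\le r}\big(\|\hat f_r-\hat f_{r'}\|_\infty-2e(r')\big)_+ .$$
Fix $r$. Monotonicity of $a$ and $e$ gives $\Psi(\hat r)\le\Psi(r)\le e(r)+2a(r)$.

- If $\hat r\ge r$, then $\|\hat f-\hat f_r\|_\infty\le\Psi(\hat r)+2e(r)$.
- If $\hat r<r$, then $\|\hat f-f\|_\infty\le a(r)+\Psi(\hat r)$.

In both cases $\|\hat f-f\|_\infty\le3a(r)+4e(r)$.

If $f$ has Sobolev order $\nu_*+d/2$, polynomial approximation [21] and Sobolev embedding give $A(r)\lesssim r^{\nu_*}$ for large $T$. Since $\nu_*\ge\nu$, some admissible $r$ is within logarithmic factors of $T^{-1/(2\nu_*+d)}$. This choice gives error $\tilde O(T^{-\nu_*/(2\nu_*+d)})$.

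If $f$ is real-analytic on $\mathcal X$, Taylor expansion gives $A(r)\lesssim e^{-J}\le1/T$ for a small fixed $r$. This choice gives error $\tilde O(T^{-1/2})$. ∎
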